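# The worst-case error of spectral clustering on Preference Frame Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Meilă proved that spectral clustering mislabels an $O(1/\log n)$ fraction of the nodes of a Preference Frame Model with logarithmic degrees. In the Stochastic Block Model the error is now known to be exponentially small in the degree $d$. We show that this improvement fails in general Preference Frame Models, even with a constant eigengap, large communities and nearly equal degrees. Let $\lambda$ be the smallest modulus of an eigenvalue of the frame, and let $\mu<\lambda$ bound the spurious eigenvalues. Up to powers of $\log d$, the worst-case error is $d^{-q_*}$, where

$$q_*=\frac{2\operatorname{arccosh}(1/\mu)}{\operatorname{arccosh}(1/\mu)-\operatorname{arccosh}(\lambda/\mu)}.$$

This holds from logarithmic degrees up to $d\approx n^{1/(1+q_*)}$, beyond which recovery is exact. Errors first become possible when the largest edge probability is about $d^{q_*}$ times the average one.

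## 1 Introduction

The Preference Frame Model (PFM) of Wan and Meilă [1] prescribes what share of its expected degree each node sends to each community. It leaves free how that share is spread, so the expected adjacency matrix may have full rank. The main theorem of [1] gives the PFM essentially the guarantee then available for the Stochastic Block Model (SBM). Since then, spectral clustering has been shown to recover the SBM exactly at logarithmic degrees [2, 3, 4], and to have exponentially small error below that [5].

We determine how far the PFM guarantee can be improved. Under the bound on edge probabilities assumed in [1], and with degrees at least a large multiple of $\log n$, the algorithm makes no errors. That bound can be relaxed by a factor of about $d^{q_*}$. At that point we construct a PFM on which the algorithm mislabels a fraction of order $d^{-q_*}$, and we prove that no PFM with comparable degrees is substantially worse.

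## 2 The Preference Frame Model and its critical exponent

Let $S\in[0,1]^{n\times n}$ be symmetric. The observed graph $A$ is symmetric, with independent entries $A_{ij}\sim\text{Bernoulli}(S_{ij})$ for $i\le j$. Put

$$d_i=\sum_jS_{ij},\quad d_{tot}=\sum_id_i,\quad \pi_i=d_i/d_{tot},\quad D=\operatorname{diag}(d_i),\quad P=D^{-1}S,\quad L=D^{-1/2}SD^{-1/2}.$$

A hat marks the same quantity computed from $A$.

A *preference frame* is an irreducible, reversible $K\times K$ stochastic matrix $R$, with $K\ge2$ and stationary distribution $\rho$. The matrix $S$ is a *PFM with frame $R$* if there is a partition $\mathcal C=\{C_1,\dots,C_K\}$ such that

$$\sum_{j\in C_{k'}}P_{ij}=R_{kk'}\qquad\text{for all }k,k'\text{ and all }i\in C_k.$$

We write $k(i)$ for the community of node $i$. Since the stationary distribution of $R$ is unique, $\pi(C_k)=\rho_k$.

Let $\lambda_1=1,\dots,\lambda_K$ be the eigenvalues of $R$, by decreasing modulus. Let $f_1=1,\dots,f_K$ be eigenvectors orthonormal in $L^2(\rho)$. Regarded as functions of the nodes, they are orthonormal in $L^2(\pi)$ and satisfy $Pf_k=\lambda_kf_k$. Let $\Pi$ be the orthogonal projection on their span. The other $n-K$ eigenvalues of $P$ are called *spurious*.

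The ideal centers $z_k=(f_1(k),\dots,f_K(k))$ are orthogonal, with $|z_k|^2=1/\rho_k$. Hence

$$|z_k-z_{k'}|^2=1/\rho_k+1/\rho_{k'}\ge4\qquad(k\ne k'),\tag{1}$$

and no separate assumption on cluster separation is needed.

Throughout we fix $R$, a number $\Delta>1$, and a number $\mu$ with $0<\mu<\lambda:=|\lambda_K|<1$. Define

$$a=\operatorname{arccosh}\frac1\mu,\qquad b=\operatorname{arccosh}\frac\lambda\mu,\qquad q_*=\frac{2a}{a-b}>2.$$

Thus $q_*$ solves $\mu\cosh((1-2/q)a)=\lambda$. It tends to $2$ as the eigengap $\lambda-\mu$ closes, and to infinity in the block-model limit $\mu\to0$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $L^q(\pi)$, and $|\cdot|$ is the Euclidean norm. Operator norms are Euclidean for $A,S,L,\hat L$, and are taken on $L^2(\pi)$ otherwise. Positive constants $c,C$ depend only on $R,\mu,\Delta$ and may change from line to line.

## 3 Spectral clustering algorithm and main results

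We study the algorithm analyzed in [1].

> **Algorithm 1 (Spectral clustering).**
> 1. Find orthonormal eigenvectors $\hat Y_1,\dots,\hat Y_K$ of $\hat L$ for the $K$ eigenvalues of largest modulus.
> 2. Set $\hat V=\hat D^{-1/2}[\hat Y_1\cdots\hat Y_K]$.
> 3. Output an optimal $K$-means clustering of the rows of $\hat V$.

The mis-clustering rate $p_{err}$ is the fraction of mislabeled nodes under the best matching of labels. We use three assumptions.

**Assumption 1.** $S$ is a PFM with frame $R$, and its spurious eigenvalues lie in $[-\mu,\mu]$.

**Assumption 2.** $d\le d_i\le\Delta d$ for all $i$.

**Assumption 3.** $d\ge C_0\log n$, for a sufficiently large constant $C_0$.

The *spread* of $S$ is $\kappa=\max_{ij}nS_{ij}/d$. It is always at most $n/d$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3 and for large $n$, the following hold with probability at least $1-2/d$.*

*(a) $p_{err}\le C\,(\log^3d\,/\,d)^{q_*}$.*

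*(b) If $\kappa\le c\,(d/\log^3d)^{q_*}$, then $p_{err}=0$.*

**Theorem 2 (Lower bound).** *Suppose that $R$ has positive entries. For large $n$ and every $d$ with $C_0\log n\le d\le c\,n^{1/(1+q_*)}$, there is a matrix $S$ satisfying Assumptions 1–3, with $\kappa\le Cd^{q_*}$, for which*

$$p_{err}\ge c\,d^{-q_*}$$

*with probability tending to $1$ as $n\to\infty$.*

For positive frames, the two theorems identify three quantities up to powers of $\log d$:

- The worst-case error is $d^{-q_*}$ in the range of Theorem 2.
- The largest spread that guarantees exact recovery in that range is $d^{q_*}$.
- The smallest degree that guarantees exact recovery for every spread is $n^{1/(1+q_*)}$.

For example, $\lambda=0.2$ and $\mu=0.1$ give $q_*\approx3.57$. Exact recovery of all such models then requires degrees of about $n^{0.22}$.

The errors in Theorem 2 are caused by the algorithm, and they survive the usual clean-up step.

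**Proposition 3.** *(a) Under Assumptions 1–3 and for large $n$, some estimator recovers $\mathcal C$ exactly with probability at least $1-2/d$.*

*(b) Let $K=2$ and $\lambda_2>0$, and fix $T$. Follow Algorithm 1 by $T$ rounds in which all nodes simultaneously take the majority label of their neighbors. Theorem 2 still holds, with constants depending also on $T$.*

### 3.1 Proof outline, techniques and main concepts

The argument has three steps. First, $\hat Pf_k/\lambda_k$ is uniformly close to $f_k$, and is an approximate eigenvector of $\hat P$ with residual of order $1/d$. A node can be mislabeled only where the resolvent magnifies this residual by a factor of order $d$.

Second, the resolvent is bounded on $L^q$ for $q<q_*$. Markov's inequality then gives Theorem 1(a).

Third, we build a model that attains this magnification. It is a tower of levels whose sizes shrink by a factor $e^{-2a}$ at each step. Slightly unequal degrees at the base give the residual a nonzero mean of order $1/d$. The resolvent multiplies this bias by $e^{a-b}$ per level. The bias therefore reaches constant size on a level that holds a fraction $d^{-2a/(a-b)}$ of the nodes.

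### 3.2 The $L^q$ estimate and the tower model

**Proposition 4 ($L^q$ estimate).** *Let $P$ be any reversible stochastic matrix with stationary distribution $\pi$. Suppose that, for some $\eta\ge0$ and $B\ge1$,*

$$\langle g,Pg\rangle\le(\mu+\eta)\|g\|_2^2+B\|g\|_1^2\qquad\text{for all }g\ge0.$$

*Let $q>2$ and $|\theta|\le1$ satisfy $\delta:=|\theta|-\mu\cosh((1-2/q)a)-\eta/\mu>0$. Then for all $u$,*

$$\|u\|_q\le\frac2\delta\|(\theta-P)u\|_q+\frac{2B}{\mu\delta}\|u\|_1.$$

We now define the tower for a positive frame $R$. Fix $M\ge1$, to be chosen at the end of the proof of Theorem 2. Until then, constants do not depend on $M$.

**Levels.** Let $J$ be the least integer with $e^{(a-b)J}\ge Md$. Put $p=\mu e^a/2$, so that $1-p=\mu e^{-a}/2$. The chain $Q$ on $\{0,\dots,J\}$ moves from $s$ to $\max(s-1,0)$ with probability $p$, and to $\min(s+1,J)$ otherwise. It is reversible with stationary distribution $\nu_s\propto e^{-2as}$, and

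$$\nu_J\asymp(Md)^{-q_*}.$$

We require $n\ge C_1d/\nu_J$ for a large constant $C_1$. This is the upper restriction on $d$ in Theorem 2. It implies $n\ge d^3$ for large $d$.

**Blocks.** A block is a triple $\mathsf B=(s,k,\tau)$ of a level, a community and a sign. Here $\tau=\pm1$ if $s=0$, and $\tau=0$ otherwise. The mass $m(\mathsf B)$ is $\nu_0\rho_k/2$ if $s=0$, and $\nu_s\rho_k$ otherwise.

Fix $\alpha>0$ with $\Delta^{-1/2}<1-\alpha$ and $1+\alpha<\Delta^{1/2}$. Give block $\mathsf B$ a number $n_{\mathsf B}$ of nodes within $1$ of $n\,m(\mathsf B)(1+\alpha\tau)$, with $n$ nodes in total. With $\bar d=\sqrt\Delta\,d$, set

$$d_i=\bar d\,n\,m(\mathsf B)/n_{\mathsf B}\qquad(i\in\mathsf B).$$

Then $d_{tot}=n\bar d$ and $\pi(\mathsf B)=m(\mathsf B)$ exactly.

**Edge probabilities.** Let $1_s$ be the indicator of level $s$, and put

$$\phi=1_1/\nu_1-1_0/\nu_0,\qquad\psi=\tau f_K.$$

For $i$ with level and community $(s,k)$, and $j$ with $(t,k')$, define

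$$S_{ij}=\frac{d_id_j}{d_{tot}}\left[\frac{Q_{st}R_{kk'}}{\nu_t\rho_{k'}}+\omega(\phi_i\psi_j+\psi_i\phi_j)\right],\tag{2}$$

where $\omega>0$ is a small constant.

**Proposition 5 (The tower is a PFM).** *For large $d$, the matrix (2) has entries in $[0,1]$ and row sums $d_i$, and satisfies Assumptions 1 and 2. It joins only equal or adjacent levels. If $i$ is on level $s$, then $S_{ij}\le Cd/(n\nu_s)$. In particular $\kappa\le C/\nu_J$.*

Let $G_k$ equal $(\lambda_k-P)^{-1}$ on the range of $I-\Pi$, and zero on the range of $\Pi$. We use two weighted norms,

$$\|g\|_\Sigma=\sum_se^{bs}\|1_sg\|_2,\qquad\|g\|_{\max}=\max_se^{bs}\|1_sg\|_2.$$

**Proposition 6 (Amplification).** *In the tower model the following hold.*

*(a) $\|G_kg\|_{\max}\le C\|g\|_\Sigma$ for all $k$ and $g$.*

*(b) On each level $s\ge1$, the function $G_K\phi$ takes a single value $h(s)$, and*

$$|h(s)|\le Ce^{(a-b)s},\qquad|h(J)|\ge ce^{(a-b)J}.$$

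*If $\lambda_K>0$, then also $h(s)/h(J)\ge e^{-(a-b)(J-s)}$.*

## 4 Related work

**Earlier results and ideas used here.** Piecewise constant eigenvectors of block-stochastic matrices appear in Meilă and Shi [6]. The one-step approximation and the leave-one-out argument follow Abbe, Fan, Wang and Zhong [2]. We use the matrix norm bound of Bandeira and van Handel [7]. Proposition 4 rests on a two-point inequality of Stroock–Varopoulos type [8]. Proposition 6(a) adapts the polynomial approximation argument of Demko, Moss and Smith [9].

The formula for $q_*$ has precedents in harmonic analysis. The quantity $\mu\cosh((1-2/q)a)$ is the $L^q$ spectral radius of the walk on a regular tree whose $L^2$ spectral radius is $\mu$; see Kamber [10]. Ji and Weber [11] discuss an integrability exponent of the same form for eigenfunctions on locally symmetric spaces. The tower is a discrete analogue of a cusp in such a space. Eigenspace bias under heterogeneous noise is studied by Liu, Wang and Wang [12].

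### 4.1 Related models

In the SBM, Deng, Ling and Strohmer [4] prove exact recovery with the normalized Laplacian, and Zhang [5] finds the exponential error rate of adjacency spectral clustering. Gao, Ma, Zhang and Zhou [13] attain the minimax rate by refining a spectral estimate locally. Proposition 3(b) shows that a fixed number of majority votes has no such effect in the PFM.

Beyond low rank, Avrachenkov, Sibemberg and Van Werde [14] obtain almost exact recovery in models with latent geometry. Bhaskara et al. [15] give a nonhomogeneous block model on which normalized spectral bisection has constant error. Their model class does not force the leading population eigenvectors to encode the communities. In Theorem 2 these eigenvectors encode them exactly, and the failure comes from sampling alone.

### 4.2 A comparison of the recovery conditions

**Wan and Meilă [1]** assume logarithmic degrees and bounded spread, and obtain $p_{err}=O(1/\log n)$ for a fixed eigengap. At $d=C_0\log n$, Theorem 1 gives $p_{err}=0$ for spreads up to $(\log n)^{q_*-o(1)}$. Theorem 2 shows that the error can be of order $(\log n)^{-q_*}$ once the spread is of order $(\log n)^{q_*}$.

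**Abbe et al. [2, Theorem 2.1] and Lei [3, Theorem 2.3]** give entrywise eigenvector bounds that allow full rank. For an adjacency matrix with eigengap of order $d$, their full-rank term is of order $\|S\|_{2\to\infty}/d^{3/2}$. This can be as large as $\sqrt{\kappa/(nd)}$, while the centers are about $n^{-1/2}$ apart. These bounds thus reach spreads of order $d$. For Algorithm 1 we reach $d^{q_*-o(1)}$, with $q_*>2$, and show that the exponent is optimal.

**Riesz–Thorin interpolation**, used in place of Proposition 4, controls the resolvent only for $q<2\log\mu/\log\lambda$. This is $2.86$ in the example of Section 3, against $q_*\approx3.57$.

## 5 Conclusion

For a fixed positive frame, the spurious eigenvalues determine the exponent in the worst-case error of spectral clustering. They also determine the spread and degree thresholds for exact recovery. Our upper and lower bounds differ by a power of $\log d$, and we have not optimized $C_0$. The construction works for every degree ratio $\Delta>1$, but it does not cover exactly equal expected degrees.

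## 6 Matrix theoretical results

**Proof of Proposition 4.** Let $\vartheta=1-2/q$ and $F(y)=\cosh(\vartheta\operatorname{arccosh}y)$ for $y\ge1$. The derivative $F'(\cosh z)=\vartheta\sinh(\vartheta z)/\sinh z$ lies in $(0,1)$. It decreases in $z$ because $z\coth z$ increases. So $F$ is concave and lies below its tangent $c_1y+c_2$ at $y=1/\mu$. Since $F(1)=1$ and $F(1/\mu)\le1/\mu$, we have

$$0\le c_2\le1/\mu,\qquad c_1+\mu c_2=\mu\cosh(\vartheta a).$$

For $x,y>0$, evaluate the tangent inequality at $\cosh z$ with $z=\frac q2\log(x/y)$, and multiply by $(xy)^{q/2}$. This gives

$$\frac{x^{q-1}y+xy^{q-1}}2\le c_1\frac{x^q+y^q}2+c_2(xy)^{q/2},$$

which extends to $x,y\ge0$. Set $x=|u_i|$ and $y=|u_j|$, and sum with the symmetric weights $\pi_iP_{ij}$. The hypothesis, applied to $g=|u|^{q/2}$, yields

$$\langle|u|^{q-1},P|u|\rangle\le\big(\mu\cosh(\vartheta a)+\eta/\mu\big)\|u\|_q^q+\frac B\mu\|u\|_{q/2}^q.$$

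With $w=(\theta-P)u$ we have $|\theta||u|\le P|u|+|w|$ pointwise. By Hölder's inequality,

$$\delta\|u\|_q^q\le\|w\|_q\|u\|_q^{q-1}+\frac B\mu\|u\|_{q/2}^q.$$

If the first term on the right is the larger, then $\|u\|_q\le2\|w\|_q/\delta$. Otherwise, with $B'=2B/(\mu\delta)\ge1$,

$$\|u\|_q\le B'^{1/q}\|u\|_{q/2}\le B'^{1/q}\|u\|_1^{1/(q-1)}\|u\|_q^{(q-2)/(q-1)},$$

and so $\|u\|_q\le B'\|u\|_1$. ∎

**Proof of Proposition 5.** The bracket in (2) is symmetric because $Q$ and $R$ are reversible. Its second term is $O(\omega)$ and vanishes unless $(s,t)$ is $(0,0)$, $(0,1)$ or $(1,0)$. For those pairs the first term is at least $c$. Hence $S\ge0$ for small $\omega$.

Every block has $n\,m(\mathsf B)\ge d$, so $d_i=\bar d/(1+\alpha\tau_i+o(1))\in[d,\Delta d]$. The bracket vanishes for $|s-t|>1$ and is at most $C/\nu_s$. Thus $S_{ij}\le Cd/(n\nu_s)$, which is at most $1$ when $C_1$ is large.

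With $D=\operatorname{diag}(d_i)$, the operator $P=D^{-1}S$ is

$$Pg=P_0g+\omega\big(\langle\psi,g\rangle\phi+\langle\phi,g\rangle\psi\big).\tag{3}$$

Here $P_0$ acts as $Q\otimes R$ on functions of $(s,k)$ and vanishes on their orthogonal complement, which contains $\psi$. Both $\phi$ and $\psi$ are orthogonal to all functions of $k$. Hence the row sums of $S$ are $d_i$, and $S$ is a PFM with frame $R$.

It remains to bound the spurious eigenvalues. For a mean-zero function $h$ of the level, define

$$y_s=\sqrt{p\nu_s}\,(h(s)-h(s-1))\quad(1\le s\le J),\qquad y_0=y_{J+1}=0.$$

The form $\langle h,(I-Q)h'\rangle$ is the Euclidean inner product of the corresponding vectors $y,y'$. Replacing $h$ by $Qh$ replaces $y_s$ by $\frac\mu2(y_{s-1}+y_{s+1})$. Therefore

$$\langle h,(I-Q)(\mu\mp Q)h\rangle=\frac\mu2\sum_{s=0}^J(y_s\mp y_{s+1})^2\ge\frac\mu2y_1^2.$$

On mean-zero functions $0<I-Q\le2$. It follows that $\mu\mp Q\ge0$ there. As $\langle\phi,h\rangle=h(1)-h(0)$, it also follows that

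$$\mu\|h\|_2^2-|\langle h,Qh\rangle|\ge\frac{\mu p\nu_1}4\langle\phi,h\rangle^2.\tag{4}$$

Let $\mathcal U$ be the span of $\psi$ and the mean-zero functions of the level. It is $P$-invariant and orthogonal to the range of $\Pi$. On the orthogonal complement of these two spaces, $P=P_0$ has norm at most $\mu$. For $g=h+t\psi\in\mathcal U$ we use $\|\psi\|_2^2=\nu_0$ to get

$$|\langle g,Pg\rangle|=|\langle h,Qh\rangle+2\omega\nu_0t\langle\phi,h\rangle|\le|\langle h,Qh\rangle|+\mu\nu_0t^2+\frac{\omega^2\nu_0}\mu\langle\phi,h\rangle^2.$$

By (4), this is at most $\mu\|g\|_2^2$ for small $\omega$. ∎

**Proof of Proposition 6.** (a) Write $|\lambda_k|=\mu\cosh b'$, with $b'\ge b$. The Chebyshev polynomials $T_m$ satisfy

$$\frac1{|\lambda_k|-x}=\frac1{\mu\sinh b'}\Big(1+2\sum_{m\ge1}e^{-b'm}T_m(x/\mu)\Big)\qquad(|x|\le\mu).$$

Also $|T_m(x/\mu)|\le e^{am}$ for $|x|\le1$. Take two levels with $m=|s-t|\ge1$. Truncate the series, changing signs if $\lambda_k<0$. We obtain a polynomial $F$ of degree less than $m$ that is within $Ce^{-bm}$ of $1/(\lambda_k-x)$ on $[-\mu,\mu]$, and is bounded by $Ce^{(a-b)m}$ on $[-1,1]$.

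Since $P$ changes the level by at most one, $1_sF(P)1_t=0$. Thus

$$1_sG_k1_t=1_s\big(G_k-F(P)(I-\Pi)\big)1_t-1_sF(P)\Pi1_t.$$

The first term has norm at most $Ce^{-bm}$. As $\|1_sf_{k'}\|_2\le Ce^{-as}$, the second has norm at most $Ce^{(a-b)m-a(s+t)}\le Ce^{-bm}$. Hence $\|1_sG_k1_t\|\le Ce^{-b|s-t|}$. This also holds for $s=t$, and it implies (a).

(b) Since $\phi\in\mathcal U$, we can write $G_K\phi=h+t\psi$ with $h$ a mean-zero function of the level. The upper bound on $|h(s)|$ follows from (a).

By (3), $\lambda_Kt=\omega\langle\phi,h\rangle$, and $(\lambda_K-Q)h$ is a multiple of $\phi$. The first fact gives

$$c\le\|\phi\|_2\le2\|G_K\phi\|_2\le C\|h\|_2.\tag{5}$$

With the convention $h(J+1)=h(J)$, the second fact gives

$$p\,h(s-1)+(1-p)h(s+1)=\lambda_Kh(s)\qquad(2\le s\le J).$$

The characteristic roots are $\gamma_\pm=\operatorname{sign}(\lambda_K)e^{a\pm b}$. Therefore

$$h(s)=h(J)\big(c_-\gamma_-^{s-J}+c_+\gamma_+^{s-J}\big)\quad(1\le s\le J),\qquad c_+=\frac{1-\gamma_-}{\gamma_+-\gamma_-},\quad c_-=1-c_+.$$

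In particular $|h(s)|\le Ce^{-(a-b)(J-s)}|h(J)|$, and so

$$\sum_{s\ge1}\nu_sh(s)^2\le Ce^{-2(a-b)J}h(J)^2\sum_{s\ge1}e^{-2bs}.$$

Because $h$ has mean zero, $\nu_0h(0)^2$ obeys the same bound. Comparing with (5) gives $|h(J)|\ge ce^{(a-b)J}$.

If $\lambda_K>0$, then $1<\gamma_-<\gamma_+$ and $c_+<0$. Hence $h(s)/h(J)\ge\gamma_-^{s-J}$. ∎

## 7 Concentration results and the proofs of the main theorems

Assumptions 1–3 hold in this section. Put

$$\ell=\log d,\qquad\varepsilon=\sqrt{\log n/d},\qquad E=\hat P-P,\qquad H_i=\hat d_i/d_i-1,\qquad\xi_k=Ef_k.$$

By taking $C_0$ large we make $\varepsilon$ as small as needed. We will use the identity

$$\hat d_i\,(Eg)_i=N_i(g):=\sum_j(A_{ij}-S_{ij})\big(g_j-(Pg)_i\big).$$

For fixed $i$ and fixed $g$ with $\|g\|_\infty\le1$, Bernstein's inequality gives

$$\mathbb P\big(|N_i(g)|>C\varepsilon d\big)\le n^{-6},\qquad\big(\mathbb E|N_i(g)|^m\big)^{1/m}\le C\sqrt{md}\quad(2\le m\le2d).\tag{6}$$

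The same bounds hold for $\hat d_i-d_i$.

**Lemma 7.** *There is an event $\mathcal E$, of probability at least $1-n^{-3}$, on which*

$$\|H\|_\infty,\ \|\xi_k\|_\infty\le C\varepsilon,\qquad\|H\|_2,\ \|E\|,\ \|\hat L-L\|\le C/\sqrt d.$$

*Moreover, $\mathbb E\big[1_{\mathcal E}|(\hat P\xi_k)_i|^m\big]\le(Cm/d)^m$ for all $i,k$ and $2\le m\le d$.*

On $\mathcal E$, the measures $\pi$, $\hat\pi$ and the uniform measure agree up to constant factors. We pass between their norms without comment.

**Proof.** The sup-norm bounds follow from (6).

We use the following result [7, Corollary 3.12 and Remark 3.13]. Let $W$ be symmetric, with independent centered entries on and above the diagonal, bounded by $1$. If $\max_i\sum_j\mathbb EW_{ij}^2\le v$, then $\mathbb P(\|W\|\ge C\sqrt v+t)\le ne^{-t^2/C}$ for a universal $C$. Thus $\|A-S\|\le C\sqrt d$ with probability at least $1-n^{-4}$.

Write $\hat d_i-d_i=Z_i+Z_i'$, where $Z_i=\sum_{j\ge i}(A_{ij}-S_{ij})$. The variables $Y_i=\min(Z_i^2,d^2)/d$ are independent, and Bernstein's inequality gives $\mathbb Ee^{cY_i}\le2$. Since $S_{ji}\le1$, Jensen's inequality gives

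$$\mathbb E\exp\Big(c\sum_iS_{ji}Y_i\Big)\le2^{d_j}.$$

The same holds for $Z'$. Outside an event of probability $Cne^{-cd}$, no truncation occurs and all these weighted sums are at most $Cd$. Then $P(H^2)\le C/d$ pointwise, and

$$\|H\cdot Pg\|_2^2\le\langle H^2,P(g^2)\rangle=\langle P(H^2),g^2\rangle\le\frac Cd\|g\|_2^2.$$

This bounds $\|H\|_2$ and $\|\operatorname{diag}(H)P\|=\|\operatorname{diag}(H)L\|$. With $\Gamma=\operatorname{diag}(1+H)^{-1/2}$, the remaining operator bounds follow from

$$E=\hat D^{-1}(A-S)+(\Gamma^2-I)P,\qquad\hat L-L=\hat D^{-1/2}(A-S)\hat D^{-1/2}+\Gamma L\Gamma-L.$$

For the moment bound, condition on row $i$ of $A$. We may suppose that the set $\mathcal N$ of neighbors $j\ne i$ has at most $2\Delta d$ elements. For $j\in\mathcal N$, let $N_j'$ and $N_j''$ be the sums $N_j(f_k)$ and $\hat d_j-d_j$ with the term for the pair $\{i,j\}$ omitted. On $\mathcal E$ we have $1/\hat d_j=1/d_j+O(|\hat d_j-d_j|/d^2)$, so

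$$\hat d_i\,|(\hat P\xi_k)_i|\le C+\Big|\sum_{j\in\mathcal N}\frac{N_j'}{d_j}\Big|+\frac C{d^2}\sum_{j\in\mathcal N}(1+|N_j'|)(1+|N_j''|).$$

The middle sum is linear in independent centered edge variables, with coefficients $O(1/d)$ and variance $O(1)$. Its conditional $L^m$ norm is at most $C\sqrt m$. Each product in the last sum has conditional $L^m$ norm at most $Cmd$, as in (6). Minkowski's inequality completes the proof. ∎

Markov's inequality with $m=\ell\ge q_*$ shows that, outside a further event of probability at most $1/d$,

$$\|\hat P\xi_k\|_{q_*}\le C\ell/d\qquad\text{for all }k.\tag{7}$$

By Weyl's inequality, on $\mathcal E$ the $K$ leading eigenvalues of $\hat P$ have modulus at least $\lambda-C/\sqrt d$. The others have modulus at most $\mu+C/\sqrt d$. Let $\hat\Pi$ be the $\hat\pi$-orthogonal projection on the leading eigenvectors, and define

$$w_k=f_k+\xi_k/\lambda_k,\qquad x_k=\hat\Pi w_k,\qquad u_k=w_k-x_k,\qquad r_k=\hat P\xi_k/\lambda_k.$$

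Since $w_k=\hat Pf_k/\lambda_k$, we have $(\hat P-\lambda_k)w_k=r_k$. Hence

$$(\hat P-\lambda_k)x_k=\hat\Pi r_k,\qquad(\hat P-\lambda_k)u_k=r_k-\hat\Pi r_k.\tag{8}$$

Let $X$ be the matrix with columns $x_k$, and let $X_i$ be its $i$th row.

**Lemma 8.** *On $\mathcal E$ and (7), the following hold.*

*(a) $\|u_k\|_2\le C\ell/d$ and $\|x_k-f_k\|_2\le C/\sqrt d$. The $\hat\pi$-Gram matrix of the $x_k$ is $I+O(d^{-1/2})$. Also $\hat\Pi r_k=\sum_{k'}c_{kk'}x_{k'}$ with $|c_{kk'}|\le C\ell/d$.*

*(b) Under the best matching of labels, the label $\hat k(i)$ given to any node $i$ satisfies*

$$|X_i-z_{\hat k(i)}|\le\min_k|X_i-z_k|+C(1+|X_i|)/\sqrt d.$$

*In particular, $i$ is labeled correctly if $|X_i-z_{k(i)}|\le1/2$.*

**Proof.** The eigengap and (8) give $\|u_k\|_2\le C\|r_k\|_2$. The rest of (a) follows from $\|\xi_k\|_2\le C/\sqrt d$ and $\|\hat\pi/\pi-1\|_2\le C/\sqrt d$.

The columns of $\hat d_{tot}^{1/2}\hat V$ are a $\hat\pi$-orthonormal basis of the span of the $x_k$. Up to scale and an orthogonal map, Algorithm 1 therefore clusters the rows of $XW^{-1/2}$, where $W$ is the Gram matrix.

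The true partition with centers $z_k$ has cost at most $Cn/d$, so the optimal clustering does too. Its centers $\hat z_k$ then satisfy

$$\sum_i|\hat z_{\hat k(i)}-z_{k(i)}|^2\le Cn/d.$$

Community $k$ has at least $\rho_kn/\Delta$ nodes. By (1), we can number the centers so that $|\hat z_k-z_k|\le C/\sqrt d$. This numbering mislabels $O(n/d)$ nodes, so it is the best matching. An optimal clustering assigns every point to a nearest center, which proves (b). ∎

**Proof of Theorem 1(a).** Apply $L\preceq\mu I+\sum_k(\pi^{1/2}f_k)(\pi^{1/2}f_k)^T$ and Lemma 7 to the vector $\hat\pi^{1/2}g$. With all norms taken in $\hat\pi$, we get

$$\langle g,\hat Pg\rangle_{\hat\pi}\le(\mu+C/\sqrt d)\|g\|_2^2+C\|g\|_1^2.\tag{9}$$

Set $q=q_*-1/\ell$, so that $\lambda-\mu\cosh((1-2/q)a)\ge c/\ell$. Proposition 4, applied to $\hat P$, gives

$$\|u\|_q\le C\ell\big(\|(\theta-\hat P)u\|_q+\|u\|_2\big)\qquad\text{whenever }\lambda-C/\sqrt d\le|\theta|\le1.$$

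Applied to the leading eigenvectors, this shows that $\|\hat\Pi r_k\|_q\le C\ell\|r_k\|_2\le C\ell^2/d$. Applied next to $u_k$, with (7) and (8), it gives $\|u_k\|_q\le C\ell^3/d$. Since $d^{1/\ell}=e$,

$$\|u_k\|_q^q\le C(\ell^3/d)^{q_*}.\tag{10}$$

Recall that $x_k-f_k=\xi_k/\lambda_k-u_k$ and $\|\xi_k\|_\infty\le C\varepsilon$. By Lemma 8(b), a mislabeled node has $|u_k(i)|\ge c$ for some $k$. Markov's inequality and (10) prove (a). ∎

**Proof of Theorem 1(b).** We first show that, outside an event of probability $O(n^{-2})$, every leading eigenvector $v$ of $\hat P$ satisfies

$$\|Ev\|_\infty\le C\varepsilon\|v\|_\infty.\tag{11}$$

Let $A^{(i)}$ be $A$ with row and column $i$ resampled independently. We may assume that $\mathcal E$ holds for $A$ and for every $A^{(i)}$.

The leading eigenspace of $\hat P^{(i)}$ has dimension $K$ and is independent of row $i$ of $A$. Choose an Auerbach basis of it for the sup norm. This is a basis of unit vectors in which the coordinates of any $y$ have modulus at most $\|y\|_\infty$. By (6) applied to these bases, we may assume that $|(Ey)_i|\le C\varepsilon\|y\|_\infty$ for every $i$ and every $y$ in the $i$th eigenspace.

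Now let $\hat Pv=\theta v$ with $\|v\|_\infty=1$. The vector $(\hat P^{(i)}-\theta)v=(\hat P^{(i)}-\hat P)v$ has $i$th entry of modulus at most $2$. It has $O(d)$ other nonzero entries, each $O(1/d)$. Its Euclidean norm is therefore at most $C$.

By the eigengap, $y=\hat\Pi^{(i)}v$ satisfies $|v-y|\le C$, and hence $\|y\|_\infty\le C$. Row $i$ of $E$ has Euclidean norm at most $C/\sqrt d$. Thus $|(Ev)_i|\le|(Ey)_i|+C/\sqrt d\le C\varepsilon$, which proves (11).

Put $U=\max_k\|x_k-f_k\|_\infty$. The $x_k$ and the $\hat\pi$-orthonormal leading eigenvectors are combinations of each other with bounded coefficients. So (11) gives $\|Ex_k\|_\infty\le C\varepsilon(1+U)$. By (8),

$$\lambda_k(x_k-f_k)=P\xi_k/\lambda_k-Pu_k+Ex_k-\hat\Pi r_k.$$

Since $P_{ij}\le\Delta\kappa\pi_j$, Jensen's inequality gives $\|Pu_k\|_\infty^q\le\Delta\kappa\|u_k\|_q^q$. Using (10) and Lemma 8(a),

$$U\le C(\varepsilon+\ell/d)(1+U)+C\big(\kappa(\ell^3/d)^{q_*}\big)^{1/q}.$$

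If $C_0$ is large and the constant $c$ in (b) is small, then $U\le1/(2\sqrt K)$. Lemma 8(b) gives $p_{err}=0$. The total failure probability is $1/d+O(n^{-2})\le2/d$. ∎

For the lower bound we need the mean of the residual in the tower model. Define

$$\beta_k=\frac1{\bar d}\Big[f_k\,P(1+\alpha\tau)-\lambda_kP\big((1+\alpha\tau)f_k\big)\Big].$$

By (3), $P(\tau f_k)$ equals $\omega\nu_0\phi$ if $k=K$ and is zero otherwise. In particular $P\tau=0$. Hence

$$\bar d\,\beta_k=(1-\lambda_k^2)f_k-\mathbf 1\{k=K\}\,\alpha\omega\nu_0\lambda_K\,\phi.\tag{12}$$

**Lemma 9 (Bias of the residual).** *In the tower model, every fixed $g$ with $\|g\|_\infty\le1$ satisfies*

$$\mathbb E\big[1_{\mathcal E}\,|\langle g,\hat P\xi_k-\beta_k\rangle|\big]\le Cd^{-3/2}.$$

**Proof.** Write $f=f_k$ and $\xi=\xi_k$. Call a quantity *negligible* if its absolute value times $1_{\mathcal E}$ has expectation $O(n/\sqrt d)$. We must show that $d_{tot}\langle g,\hat P\xi-\beta_k\rangle$ is negligible.

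In $\sum_id_ig_i(\hat P\xi)_i$, replace $d_i$ by $\hat d_i$. The change is at most $d_{tot}\|H\|_2\|\hat P\xi\|_2$, which is negligible by Lemma 7. By symmetry of $A$,

$$\sum_i\hat d_ig_i(\hat P\xi)_i=\sum_j(\hat Pg)_jN_j(f)=\sum_j(Pg)_jN_j(f)+\sum_j\frac{N_j(g)N_j(f)}{\hat d_j}.$$

The first sum on the right has mean zero and variance $O(nd)$. It is negligible because $n\ge d^3$. In the second sum, replacing $\hat d_j$ by $d_j$ makes a negligible change, by (6) and Hölder's inequality.

It remains to study $\sum_jY_j$, where $Y_j=N_j(g)N_j(f)/d_j$. By (6), $\operatorname{Var}Y_j\le C$. For $i\ne j$, the variables $Y_i$ and $Y_j$ are independent given $A_{ij}$. Each conditional mean is a constant plus an $O(1/d)$ multiple of $(A_{ij}-S_{ij})^2$. So $|\operatorname{Cov}(Y_i,Y_j)|\le CS_{ij}/d^2$. The sum therefore has variance $O(n)$, and its fluctuation is negligible.

Its mean is given by

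$$\mathbb EY_j=\sum_iP_{ji}(1-S_{ji})\big(g_i-(Pg)_j\big)\big(f_i-(Pf)_j\big)=F_j+O(\max_iS_{ji}),$$

where $F=P(gf)-\lambda_kf\,Pg$. Level $s$ has at most $Cn\nu_s$ nodes. By Proposition 5 the error terms sum to $O(dJ)$, which is negligible.

Finally, $F$ is bounded and constant on blocks. Hence

$$\sum_jF_j=n\langle F,1+\alpha\tau\rangle+O(J)=d_{tot}\langle g,\beta_k\rangle+O(J),$$

where the last step uses self-adjointness of $P$. ∎

**Proof of Theorem 2.** Take the tower model with $M$ fixed, and work on $\mathcal E$ and (7). We have

$$\|g\|_\Sigma\le C\|g\|_\infty,\qquad\|g\|_\Sigma\le C\ell\|g\|_{\max},\qquad\|Eg\|_\Sigma\le Cd^{-1/2}\|g\|_\Sigma.\tag{13}$$

The first bound uses $b<a$, and the second uses $J\le C\ell$. The third holds because $\|E\|\le C/\sqrt d$ and $E$ joins only equal or adjacent levels. For the same reason, $\|1_s\xi_k\|_2\le C\sqrt{\nu_s/d}$.

*Step 1: reduction to the population resolvent.* By (8), $(\lambda_k-P)u_k=Eu_k-r_k+\hat\Pi r_k$. Applying $G_k$ gives

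$$u_k+G_kr_k=\Pi u_k+G_kEu_k+G_k\hat\Pi r_k.$$

Put $U=\max_k\|u_k\|_{\max}$. We bound the three terms on the right.

- Since $u_k$ is $\hat\pi$-orthogonal to $x_{k'}$, we have $\langle u_k,f_{k'}\rangle=\langle u_k,f_{k'}-x_{k'}\rangle_{\hat\pi}+\langle u_k,(1-\hat\pi/\pi)f_{k'}\rangle$. Thus $\|\Pi u_k\|_{\max}\le C\ell d^{-3/2}$.
- Proposition 6(a) and (13) give $\|G_kEu_k\|_{\max}\le C\ell d^{-1/2}U$.
- As $G_kf_{k'}=0$, Lemma 8(a) gives $G_k\hat\Pi r_k=\sum_{k'}c_{kk'}G_k(\xi_{k'}/\lambda_{k'}-u_{k'})$. Its $\|\cdot\|_{\max}$ norm is at most $C(\ell/d)(d^{-1/2}+\ell U)$.

Together,

$$\|u_k+G_kr_k\|_{\max}\le C\ell d^{-1/2}(U+1/d).\tag{14}$$

*Step 2: only the bias is amplified.* Write $\hat P\xi_k-\beta_k=\bar\zeta_k+\zeta_k^\circ$, where $\bar\zeta_k$ is constant on blocks and $\zeta_k^\circ$ has mean zero on each block. Both $P$ and $\Pi$ annihilate $\zeta_k^\circ$. Hence

$$\lambda_kG_kr_k=G_k\beta_k+G_k\bar\zeta_k+\zeta_k^\circ/\lambda_k.\tag{15}$$

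Lemma 7 with $m=2$, and Lemma 9 applied to block indicators, give

$$\mathbb E\big[1_{\mathcal E}\|1_s\zeta_k^\circ\|_2\big]\le\frac{C\sqrt{\nu_s}}d,\qquad\mathbb E\big[1_{\mathcal E}\|1_s\bar\zeta_k\|_2\big]\le\frac{C\sqrt{\nu_s}}d\min\Big(1,\frac1{\nu_s\sqrt d}\Big).$$

By dominated convergence,

$$d\;\mathbb E\big[1_{\mathcal E}\|\bar\zeta_k\|_\Sigma\big]\le C\sum_{s\ge0}e^{-(a-b)s}\min(1,e^{2as}d^{-1/2})\longrightarrow0.$$

Thus $\|G_k\bar\zeta_k\|_{\max}=o_{\mathbb P}(1/d)$. The other two terms in (15) are $O_{\mathbb P}(1/d)$ in the same norm. Now (14) gives $U=O_{\mathbb P}(1/d)$, so the right side of (14) is $o_{\mathbb P}(1/d)$.

Fix $T\ge0$ and let $J-T\le s\le J$. By the choice of $J$, we have $e^{-bs}/d\le CM\sqrt{\nu_s}$. Combining $x_k=f_k+\xi_k/\lambda_k-u_k$ with (14), (15) and the bounds on $1_s\xi_k$ and $1_s\zeta_k^\circ$, we find

$$\|1_s(x_k-f_k-G_k\beta_k/\lambda_k)\|_2=o_{\mathbb P}(\sqrt{\nu_s}).$$

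By (12), $G_k\beta_k=0$ for $k<K$. On level $s$, the function $G_K\beta_K/\lambda_K$ equals

$$\chi_s=-\alpha\omega\nu_0\,h(s)/\bar d.$$

So, with probability tending to $1$, all but an $o(1)$ fraction of the nodes on level $s$ satisfy

$$X_i=z_{k(i)}+(0,\dots,0,\chi_s)+o(1).\tag{16}$$

Proposition 6(b) gives $|\chi_s|\le CM$ and $|\chi_J|\ge cM$.

*Step 3: the top level is mislabeled.* Since $f_K$ is not constant, there are communities $k,k'$ with $\chi_J(f_K(k')-f_K(k))\ge cM$. For a node of $C_k$ on level $J$ that satisfies (16),

$$|X_i-z_k|^2-|X_i-z_{k'}|^2=2\chi_J\big(f_K(k')-f_K(k)\big)-|z_k-z_{k'}|^2+o(1).$$

Choose $M$ so large that this exceeds $1$. These $X_i$ are bounded, so Lemma 8(b) shows that the nodes are mislabeled. They form a fraction at least $c\nu_J$ of the graph. With $M$ now fixed, $\nu_J\asymp d^{-q_*}$. Proposition 5 supplies the remaining claims. ∎

**Proof of Proposition 3.** (a) Consider the partitions $\mathcal C'$ that differ from the output of Algorithm 1 on at most $n/d$ nodes. Choose one that minimizes the largest oscillation of the functions $\hat P1_{C_k'}$ within a cluster of $\mathcal C'$. By Theorem 1(a) and Lemma 7, the true partition is a candidate with oscillation at most $C\varepsilon$.

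Define $f_k'$ from $\mathcal C'$ as $f_k$ is defined from $\mathcal C$. The function $g_k=f_k'-f_k$ is supported on the set $Z$ where the two partitions disagree, and $|Z|\le2n/d$. Hence $\|\hat Pg_k\|_2=o(1)$. Each $C_{k'}\cap C'_{k'}$ therefore contains a node where $|(\hat P-\lambda_k)f_k'|\le C\varepsilon+o(1)$. The oscillation bound extends this to all nodes, so $\|(\hat P-\lambda_k)g_k\|_\infty\le C\varepsilon+o(1)$.

Apply (9) to $|g_k|$, and use $\|g_k\|_1^2\le\hat\pi(Z)\|g_k\|_2^2$. In $\hat\pi$-norms we get

$$(\lambda-\mu-o(1))\|g_k\|_2^2\le(C\varepsilon+o(1))\|g_k\|_1.$$

By (1), $\sum_k\|g_k\|_2^2\ge4\hat\pi(Z)$, while $\sum_k\|g_k\|_1\le C\hat\pi(Z)$. For small $\varepsilon$ this forces $Z=\emptyset$.

(b) By Proposition 6(b), the numbers $\chi_{J-T},\dots,\chi_J$ have the same sign and modulus at least $ce^{-(a-b)T}M$. Take $M$ large. By (16) and Lemma 8(b), all but an $o(1)$ fraction of the nodes on these $T+1$ levels receive one common label.

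Let $g$ be the indicator of the exceptions. Then $\|\hat Pg\|_2^2\le C\|g\|_2^2=o(\nu_J)$. Nodes on the top $T$ levels have all their neighbors in the top $T+1$ levels. So after one vote, all but an $o(1)$ fraction of them carry the common label. After $T$ votes the same is true of level $J$, which contains at least $cn\nu_J$ nodes of each community. ∎
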